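# A Short Proof of the Held-Karp Guarantee for Asymmetric Traveling Salesman Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toriello and Uhan proved that a traveling salesman game with non-negative, possibly asymmetric costs that obey the triangle inequality has a stable cost allocation whose total is the Held-Karp bound. Its budget balance guarantee is therefore the Held-Karp integrality gap. We prove this for the same allocations using only linear programming duality and the max-flow min-cut theorem. A single flow replaces the parsimonious property, and linear production games are not needed. The argument uses the triangle inequality only for detours through the depot. For costs that obey the full triangle inequality, numerical guarantees follow by substituting published bounds on the gap, as in the original proof.

## 1 Introduction

When several customers are served on one route, they must agree on how to divide its cost. In a *traveling salesman game*, the customers form a set $N=\{1,\dots,n\}$ of *players*. A *coalition* $S\subseteq N$ can serve itself at cost $v(S)$, the length of a shortest tour through $S$ and a depot. Write $\chi(S)=\sum_{i\in S}\chi_i$. For $\alpha\ge 1$, a cost allocation $\chi\in\mathbb R^N$ belongs to the *$\alpha$-core* (Faigle and Kern 1993) if

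$$\chi(N)\ge v(N)/\alpha, \tag{1a}$$

$$\chi(S)\le v(S)\qquad\text{for all }\emptyset\ne S\subsetneq N. \tag{1b}$$

An allocation that satisfies (1b) is *stable*, and the factor $\alpha$ in (1a) is its *budget balance guarantee*. The $1$-core is called the *core*.

The core of a traveling salesman game can be empty (see Potters et al. 1992; Faigle et al. 1998), so one looks for a small $\alpha$. For symmetric metric costs, Faigle et al. (1998) achieved the integrality gap of the linear programming (LP) relaxation of Held and Karp (1970). For asymmetric metric costs, Bläser and Shankar Ram (2008) achieved $O(\log n)$. Toriello and Uhan (2013) then matched the integrality gap in this case too, with an allocation built from the dual of an LP that has no degree constraints at the depot.

Their proof, the simplest we know of, has two parts. To identify the value of their LP with the Held-Karp bound, they pass through a third LP and invoke the directed *parsimonious property* of Nguyen (2011). This property states that, for metric costs, all the degree constraints can be relaxed to flow conservation without changing the optimal value. To prove stability, they replicate constraints to form a fourth LP, show that it defines a linear production game, and apply the theorem of Owen (1975).

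In this note we prove both parts directly. The main observation concerns a fractional solution that visits the depot more than once. Choose a player $i$ that sends weight to the depot, and reserve one unit of flow from the depot to $i$. Some arc out of the depot still has spare capacity, and a little of that capacity can be made to start at $i$ instead. Sets of players that contain $i$ still receive the reserved flow, and the other sets receive exactly what they did before. This settles the value of the LP. Stability then takes one application of weak duality.

The allocation and the theorem are due to Toriello and Uhan, and several of our ingredients are classical. Replacing two consecutive arcs by one is *splitting off* (Lovász 1976; Mader 1982), and at a depot it is the route-merging step of Clarke and Wright (1964). Splitting off is also the standard route to parsimonious properties (Goemans and Bertsimas 1993; Bertsimas and Teo 1997). There the work lies in finding a pair that can safely be split, through a splitting-off theorem or an analysis of how tight cuts intersect. Our simplification is to read the pair off a single flow. The stability calculation is the one that underlies Owen's theorem and the moat packings of Faigle et al. (1998).

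## 2 Relaxations and integrality gaps

Let $0$ denote the depot, and let $A$ be the arc set of the complete directed graph on $N\cup\{0\}$, with costs $c\in\mathbb R^A_{\ge0}$. The costs are *metric* if $c_{ij}\le c_{ik}+c_{kj}$ for all distinct vertices $i,j,k$. Most of the time we need only the case $k=0$:

$$c_{ij}\le c_{i0}+c_{0j}\qquad\text{for all distinct } i,j\in N. \tag{2}$$

We write $\delta^+(T)$ and $\delta^-(T)$ for the arcs that leave and enter a vertex set $T$, omitting braces for singletons, and $x(F)=\sum_{a\in F}x_a$.

The *Held-Karp bound* $v_{\rm LP}(S)$ of a nonempty coalition $S$ is the optimal value of

$$
\begin{aligned}
\mathrm{LP}(S):\quad \min_{x\ge0}\quad & cx\\
\text{s.t.}\quad & x(\delta^+(i))=x(\delta^-(i))=1 &&\text{for all } i\in S\cup\{0\},\\
& x(\delta^+(T))\ge 1 &&\text{for all } \emptyset\ne T\subsetneq S\cup\{0\},\\
& x_a=0 &&\text{for all $a$ with an end in } N\setminus S.
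\end{aligned}
$$

Every tour of $S\cup\{0\}$ is feasible, so $v_{\rm LP}(S)\le v(S)$.

Let $\mathcal T=\{T\subseteq N:|T|\ge2\}$. Keeping only the constraints of $\mathrm{LP}(N)$ that are indexed by players or by sets of players gives

$$\mathrm P:\quad\min_{x\ge0}\quad cx \tag{3a}$$

$$\text{s.t.}\quad x(\delta^+(i))=x(\delta^-(i))=1\qquad\text{for all } i\in N, \tag{3b}$$

$$x(\delta^+(T))\ge1\qquad\text{for all } T\in\mathcal T. \tag{3c}$$

This is the program that Toriello and Uhan call $\mathrm{LP}_5(N)$. Under (3b), summing out-degree minus in-degree over $T\subseteq N$ gives $x(\delta^+(T))=x(\delta^-(T))$. Hence, given (3b), the constraints (3c) are equivalent to

$$x(\delta^-(T))\ge1\qquad\text{for all }\emptyset\ne T\subseteq N. \tag{4}$$

Taking $T=N$ shows that the depot has equal in-degree and out-degree in any feasible solution, and that this *depot degree* is at least $1$.

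**Lemma 1.** *If the costs satisfy (2), then the optimal value of $\mathrm P$ is $v_{\rm LP}(N)$.*

*Proof.* The program $\mathrm P$ is a relaxation of $\mathrm{LP}(N)$, and its feasible region is a nonempty polytope in $[0,1]^A$. Among its optimal solutions, choose $x$ with the smallest depot degree $d$. It suffices to show that $d=1$. Indeed, $x$ is then feasible for $\mathrm{LP}(N)$, because the cut constraint for a set containing the depot is (4) for the complementary set.

Suppose that $d>1$, and choose a player $i$ with $x_{i0}>0$. By (4) and the max-flow min-cut theorem, there is a flow $f\le x$ of value $1$ from $0$ to $i$. After discarding cycles, $f$ is a convex combination of simple paths, so $f_{i0}=0$ and $f(\delta^+(0))=1<d$. Therefore $x_{0j}>f_{0j}$ for some player $j$. We have $j\ne i$, because $x(\delta^-(i))=1$ forces $f$ to saturate every arc into $i$.

Let $\varepsilon=\min\{x_{i0},\,x_{0j}-f_{0j}\}>0$. Obtain $x'$ from $x$ by subtracting $\varepsilon$ on $(i,0)$ and $(0,j)$ and adding $\varepsilon$ on $(i,j)$. Then $x'\ge f\ge0$, and $x'$ satisfies (3b). To check (4), let $\emptyset\ne T\subseteq N$.

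- If $i\in T$, then $x'(\delta^-(T))\ge f(\delta^-(T))\ge1$.
- If $i\notin T$, then $(i,j)$ enters $T$ exactly when $(0,j)$ does, and $(i,0)$ does not enter $T$. So $x'(\delta^-(T))=x(\delta^-(T))\ge1$.

Thus $x'$ is feasible for $\mathrm P$, and $cx'\le cx$ by (2). Its depot degree is $d-\varepsilon$, which contradicts the choice of $x$. $\square$

To express the guarantee as a function of $n$, we quote the same two results as Toriello and Uhan. For non-negative metric costs and $n\ge2$,

$$v(N)\le\alpha_n\,v_{\rm LP}(N),\qquad\text{where }\ \alpha_n=\min\left\{\log_2(n+1),\ 2+\frac{8\ln(n+1)}{\ln\ln(n+1)}\right\}. \tag{5}$$

The first term comes from the algorithm of Frieze et al. (1982) (see also Williamson 1990), and the second from Asadpour et al. (2010). For $n=1$ we have $v(N)=v_{\rm LP}(N)$, and we set $\alpha_1=1$. These results concern the traveling salesman problem alone, and we use them only to substitute a value for $\alpha$ in the last step.

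## 3 Cost allocation

With the convention $\lambda_0^+=\lambda_0^-=0$, the dual of $\mathrm P$ is

$$\mathrm D:\quad\max_{\lambda\text{ free},\ \mu\ge0}\quad \sum_{i\in N}(\lambda_i^++\lambda_i^-)+\sum_{T\in\mathcal T}\mu_T \tag{6a}$$

$$\text{s.t.}\quad \lambda_i^++\lambda_j^-+\sum_{T\in\mathcal T:\,(i,j)\in\delta^+(T)}\mu_T\le c_{ij}\qquad\text{for all }(i,j)\in A. \tag{6b}$$

For each $T\in\mathcal T$, fix any shares $\gamma_{i,T}\ge0$, $i\in T$, that sum to $1$. The allocation of Toriello and Uhan charges each player its own two multipliers, together with its share for each set that contains it:

$$\chi_i=\lambda_i^++\lambda_i^-+\sum_{T\in\mathcal T:\,i\in T}\gamma_{i,T}\,\mu_T\qquad\text{for all } i\in N. \tag{7}$$

**Lemma 2.** *If $(\lambda,\mu)$ is feasible for $\mathrm D$, then $\chi(S)\le v_{\rm LP}(S)$ for all $\emptyset\ne S\subseteq N$.*

*Proof.* Let $x$ be optimal for $\mathrm{LP}(S)$. Players in $S$ have in-degree and out-degree $1$ in $x$, and the other players have degree $0$. If $T\in\mathcal T$ meets $S$, then $x(\delta^+(T))=x(\delta^+(T\cap S))\ge1$. Multiplying (6b) by $x_{ij}$ and summing over the arcs therefore gives

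$$
cx\ \ge\ \sum_{i\in S}(\lambda_i^++\lambda_i^-)+\sum_{T\in\mathcal T}\mu_T\,x(\delta^+(T))\ \ge\ \sum_{i\in S}(\lambda_i^++\lambda_i^-)+\sum_{T\in\mathcal T:\,T\cap S\ne\emptyset}\mu_T\ \ge\ \chi(S).
$$

The last inequality holds because $\mu_T\ge0$ and $\sum_{i\in S\cap T}\gamma_{i,T}\le1$. $\square$

**Corollary 3.** *If the costs satisfy (2) and $(\lambda,\mu)$ is optimal for $\mathrm D$, then $\chi(N)=v_{\rm LP}(N)$, and $\chi$ is in the core of the game $(N,v_{\rm LP})$.*

*Proof.* The shares of each set sum to $1$, so $\chi(N)$ is the objective value (6a). By strong duality and Lemma 1, this value is $v_{\rm LP}(N)$. Stability is Lemma 2. $\square$

We now obtain the main theorem of Toriello and Uhan (2013, Theorem 4).

**Theorem 4.** *Let the costs be non-negative and satisfy (2), and let $\chi$ be given by (7) for any optimal solution of $\mathrm D$ and any shares $\gamma$. Then $\chi$ is in the $\alpha$-core of $(N,v)$ for every $\alpha\ge1$ with $v(N)\le\alpha\,v_{\rm LP}(N)$. In particular, if the costs are metric, then $\chi$ is in the $\alpha_n$-core.*

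*Proof.* By Corollary 3, $\chi(S)\le v_{\rm LP}(S)\le v(S)$ for every nonempty coalition $S$, and $\chi(N)=v_{\rm LP}(N)\ge v(N)/\alpha$. For metric costs, (5) allows $\alpha=\alpha_n$. $\square$

As Toriello and Uhan observe, such an allocation can be computed efficiently when the costs are rational. The constraints (4) can be separated by $n$ minimum cut computations. The ellipsoid method therefore finds, in polynomial time, an optimal solution of $\mathrm D$ with polynomially many nonzero entries (Grötschel et al. 1993, Section 6.5). One then evaluates (7), for example with $\gamma_{i,T}=1/|T|$.

## 4 Extension to Eulerian network design games

Toriello and Uhan also study the *strongly $k$-connected Eulerian graph game*, for a positive integer $k$. The cost $v^k(S)$ of a coalition is obtained from $\mathrm{LP}(S)$ by changing each right-hand side $1$ to $k$ and requiring $x$ to be integral. Their guarantee for this game follows by scaling.

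**Theorem 5.** *Under the assumptions of Theorem 4, the allocation $k\chi$ is stable for $(N,v^k)$, and its total is the value of the LP relaxation of $v^k(N)$.*

*Proof.* A vector $x$ is feasible for the relaxation of $v^k(S)$ exactly when $x/k$ is feasible for $\mathrm{LP}(S)$. That relaxation therefore has value $k\,v_{\rm LP}(S)\le v^k(S)$, and Corollary 3 applies. $\square$

We do not treat their further extension to undirected survivable network design games.

## 5 Discussion

Theorem 4 accepts any bound on the integrality gap, and Svensson et al. (2020) have shown that the gap is bounded by a constant. Traub and Vygen (2025) give the bound $17$. The preprints of Vygen (2026) and of Hajiaghayi and Yun (2026) lower it to less than $15$ and less than $12.27$, respectively. These bounds compare a spanning closed walk with a relaxation of $\mathrm{LP}(N)$. For non-negative metric costs the walk can be shortcut to a tour, so each of them is a valid $\alpha$. This also covers the reading of the original theorem in which all logarithms have base $2$, since the second term of (5) then still exceeds $17$.

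Lemma 1 applies to instances in which the parsimonious property is false. Take two players, with $c_{02}=c_{20}=1$ and all other costs $0$, so that (2) holds. The closed walk $0,1,2,1,0$ satisfies flow conservation, crosses every cut and costs nothing. However, a feasible solution of $\mathrm{LP}(N)$ has total weight $3$, of which $2$ lies on arcs at player $1$, so $v_{\rm LP}(N)=1$.

Condition (2), on the other hand, cannot simply be dropped. Take two players, give the four arcs at the depot cost $1$, and let $c_{12}=c_{21}=M$. Then $v(N)=v_{\rm LP}(N)=M+2$, while a stable allocation collects at most $v(\{1\})+v(\{2\})=4$. Hence no stable allocation recovers the Held-Karp bound when $M>2$, which is exactly when (2) fails.
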